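# The price of screening in semiparametric discriminant analysis: a cube root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage rules for transnormal discriminant analysis discard the variables that are absent from the Bayes rule and then refit. We determine what this costs. We take balanced samples with $n\to\infty$ in an arbitrary fixed dimension, a Bayes risk bounded away from $0$ and $1/2$, and at least two relevant variables, each with a nonzero mean shift. We find the exact local minimax constant of the excess risk and approach it with rank-based rules. Even perfect screening increases this constant, unless the discarded variables are independent of the relevant ones. If the latent correlation matrix has eigenvalues in $[\lambda^{-1},\lambda]$, the worst-case factor of increase has exact order $\lambda^{1/3}$, with constants free of dimension and sparsity. In the extremal example, discarding any fixed set containing a fraction $2\lambda^{-1/3}$ of the variables already incurs a loss of at least this order.

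*Keywords:* Bayes rule, Local asymptotic minimaxity, Monotone transformation, Semiparametric discriminant analysis, Variable screening.

## 1. Introduction

Sparse classifiers are often built by first selecting variables and then refitting on those selected. The usual benchmark is an oracle that is handed the relevant variables and nothing else. In Gaussian linear discriminant analysis this benchmark is justified. Given the relevant variables, the others follow a regression that involves neither the class label nor the parameters of the Bayes rule.

Jiang & Leng (2016) brought the two-stage approach to a semiparametric model with unknown marginal transformations. They supported their two-stage semiparametric linear programming discriminant (TSLPD) rule with two results: dropping the irrelevant variables preserves the Bayes risk, and the first stage selects consistently.

In this model, however, the irrelevant variables carry information about the transformations of the relevant ones. We ask how much better than *every possible second stage* one can do by keeping them. In the setting described in the abstract, the worst-case answer is a factor of order $\lambda^{1/3}$, where $\lambda$ is the eigenvalue bound in Assumption 1 of Jiang & Leng (2016).

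### 1.1. The transnormal model

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For an index set $A$, write $w_A$ for a subvector and $\Gamma_A$ for a principal submatrix.

An observation $Z\in\mathbb R^p$ comes from class X ($L=-1$) or class Y ($L=1$) with equal probability. As in Lin & Jeon (2003), there are unknown strictly increasing differentiable functions $h=(h_1,\dots,h_p)$ such that $h(Z)$ is $N(0,\Gamma)$ in class X and $N(\mu,\Gamma)$ in class Y. Here $\Gamma=(\gamma_{ij})$ is a correlation matrix. Put
$$W=h(Z)-\mu/2,\quad G=W-L\mu/2,\quad \Omega=\Gamma^{-1},\quad \beta=\Omega\mu,\quad \Delta^2=\mu^T\beta .$$
The Bayes rule uses the sign of $D=\beta^TW$ and has risk $R=\Phi(-\Delta/2)$. The relevant variables form the set $S=\{i:\beta_i\ne0\}$, of size $s$.

### 1.2. Measuring the cost of screening

Let $R_n$ be the misclassification rate of a possibly randomized rule $\psi$, conditional on its $n$ training observations. Fix $\theta=(\mu,\Gamma)$ and define
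$$\mathcal E(\psi)=\lim_{\Lambda\to\infty}\,\lim_{\epsilon\to0}\,\limsup_{n\to\infty}\ \sup E\min\{n(R_n-R),\Lambda\}. \tag{1}$$
The supremum is over all $h$ and all parameters within distance $\epsilon$ of $\theta$ whose discriminant direction vanishes outside $S$. Thus $\mathcal E(\psi)$ is the coefficient of $1/n$ in the excess risk, with the customary truncation of the loss.

Let $\mathcal E_A$ be the infimum of (1) over rules that see only the variables in $A$. These rules are allowed to know $S$. Write $\mathcal E_{\rm all}$ when $A=\{1,\dots,p\}$. The price of perfect screening is $\mathcal E_S/\mathcal E_{\rm all}$. If $A\not\supseteq S$, the Bayes risk itself increases and $\mathcal E_A=\infty$.

Earlier work on this model and its relatives gives consistency or rates of convergence; see Han et al. (2013), Zhao & Wegkamp (2014), Mai & Zou (2015) and Cai & Zhang (2021). For the clustering version, Zhang et al. (2026) report an excess risk of order $s\log(np)/n$. Such bounds do not compare the best rules based on different sets of variables. Exact constants for Gaussian data go back to Okamoto (1963) and Efron (1975).

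The closest idea to ours is that dependence can improve the estimation of a margin in a copula model (Chen et al., 2006; Segers et al., 2008). Caruana & de Sa (2003) found experimentally that discarded variables can help in training a predictor. Our information calculations follow the approach of Klaassen & Wellner (1997). Segers et al. (2014) used a one-step update of a rank estimator for copula parameters. To our knowledge, neither the value of $\mathcal E_A$ nor the size of $\mathcal E_S/\mathcal E_{\rm all}$ has been determined before.

## 2. Estimation method

The following assumptions hold throughout. All proofs are in the Appendix.

**Assumption 1.** The eigenvalues of $\Gamma$ lie in $[\lambda^{-1},\lambda]$, and $B\le\Delta\le U$ for constants $0<B\le U<\infty$.

**Assumption 2.** Each class has $n/2$ training observations, and $p$ and $\theta$ are fixed as $n\to\infty$. In addition, $s\ge2$ and $\mu_i\neq0$ for $i\in S$.

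Unless stated otherwise, $c$ and $C$ are positive constants depending only on $B$ and $U$. For $i\in S$ put $T_i=\Delta/|\mu_i|$. The Cauchy–Schwarz inequality and Assumption 2 give $1<T_i<\infty$.

We first describe small perturbations of the model. A *direction* is a triple $v=(a,b,M)$ in which

- $a(w)=(a_1(w_1),\dots,a_p(w_p))^T$, with each $a_i$ locally absolutely continuous and $E\{a_i(W_i)^2+a_i'(W_i)^2\}<\infty$;
- $b\in\mathbb R^p$ vanishes outside $S$;
- $M$ is a symmetric $p\times p$ matrix.

For smooth compactly supported $a$ and small $t$, let $W+ta(W)$ be Gaussian in each class, with opposite class means, precision matrix $\Omega+tM$ and discriminant direction $\beta+tb$. After the latent coordinates are rescaled, this is again a transnormal model. At $t=0$, the derivative of the log odds and the score are
$$f_v(w)=\beta^Ta(w)+b^Tw,$$
$$\ell_v=\delta a+\tfrac L2(b-M\mu)^TG-\tfrac12\{G^TMG-\operatorname{tr}(M\Gamma)\}, \tag{2}$$
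where $\delta a=\sum_ia_i'(W_i)-a(W)^T\Omega G$. We use these formulas for all directions, and write $I(u,v)=E(\ell_u\ell_v)$ and $I(v)=I(v,v)$.

For a diagonal matrix $\Xi$, the direction $(\Xi w,-\Xi\beta,-\Xi\Omega-\Omega\Xi)$ is a change of scale and has $f_v=\ell_v=0$. We identify directions that differ in this way. Each direction then has a unique *normalized* version, with $Ea_i'(W_i)=0$ for all $i$.

Let $V\sim N(0,\Gamma-\mu\mu^T/\Delta^2)$, which is the law of $W$ on the Bayes boundary $D=0$. Define
$$\kappa(w)=\sup_{I(v)\le1}f_v(w)^2,\qquad K=E\kappa(V),\qquad c_\Delta=\frac{\phi(\Delta/2)}{4\Delta}. \tag{3}$$
For $A\supseteq S$, the variables in $A$ follow a model with the same $\beta_S$ and $\Delta$. We write $I_A$, $\kappa_A$ and $K_A$ for the quantities computed in that model.

**Lemma 1.** *Let $v$ be normalized. Put $a^\circ=a(W)-E\{a(W)\mid L\}$ and $g_L=L(b-M\mu)/2-\Omega E\{a(W)\mid L\}$. Then*
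$$I(v)=E(a^{\circ T}\Omega a^\circ)+\sum_iEa_i'(W_i)^2+E(g_L^T\Gamma g_L)+\tfrac12\operatorname{tr}\{(M\Gamma)^2\}. \tag{4}$$
*The directions form a separable Hilbert space under $I$, and $K<\infty$.*

We now construct a rule, with tuning constants $\eta\in(0,1)$ and an integer $d\ge2$.

(i) Set aside a pilot sample of $N=\lfloor\eta n/2\rfloor$ observations from each class. Let $\hat\gamma_{ij}$ be the average over the two classes of $\sin(\pi\hat\tau_{ij}/2)$, where $\hat\tau_{ij}$ is Kendall's tau. Let $\check\mu_i=\sqrt2\,\Phi^{-1}(\hat\pi_i)$, where $\hat\pi_i$ is the proportion of pilot pairs, one from each class, in which the class Y member has the larger $i$th coordinate. Put
$$\hat\beta_S=\hat\Gamma_S^{-1}\check\mu_S,\qquad \hat\beta_{S^c}=0,\qquad \hat\mu=\hat\Gamma\hat\beta .$$
If $\check\mu$ is not finite or $\hat\Gamma$ is not positive definite, classify arbitrarily.

(ii) Let $\hat F_i^\pm$ be the pilot empirical distribution functions in the classes $L=\pm1$. Define
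$$\hat w_i^\pm=\Phi^{-1}\Big(\frac{1+N\hat F_i^\pm}{N+2}\Big)\pm\frac{\hat\mu_i}2,\qquad \hat\alpha_i^\pm=\frac1{1+\exp(\mp\hat\mu_i\hat w_i^+)},\qquad \hat w_i=\sum_\pm\hat\alpha_i^\pm\hat w_i^\pm .$$

(iii) Let $\mathcal V_d$ consist of the directions with every $a_i$ in the span of $1,x^2,\dots,x^d$. Let $\hat v=(\hat a,\hat b,\hat M)$ maximize $\bar\ell_v-\hat I(v)/2$ over $\mathcal V_d$. Here $\hat I$ is $I$ computed at $(\hat\mu,\hat\Gamma)$. The term $\bar\ell_v$ is the average of (2) over the remaining $n-2N$ observations, with $(\hat w(Z),\hat\mu,\hat\Gamma)$ in place of $(W,\mu,\Gamma)$.

The rule $\psi^{d,\eta}$ assigns $z$ to class Y when
$$\sum_{i\in S}\big\{(\hat\beta_i+\hat b_i)\hat w_i(z_i)+\hat\beta_i\hat a_i(\hat w_i(z_i))\big\}>0. \tag{5}$$
It depends only on ranks, and step (iii) amounts to solving a linear system. The irrelevant variables are needed in training but not for the new observation. If $S$ is unknown, thresholding $\hat\Gamma^{-1}\check\mu$ at $n^{-1/4}$ recovers it with probability tending to one and leaves (1) unchanged.

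**Theorem 1.** *Under Assumptions 1 and 2, for every $A\supseteq S$,*
$$\mathcal E_A=c_\Delta K_A .$$
*The rule computed from the variables in $A$ satisfies $\limsup_{d\to\infty}\mathcal E(\psi^{d,\eta})\le\mathcal E_A/(1-\eta)$. The bound $\mathcal E(\psi)\ge c_\Delta K_A$ also holds for any rule that coincides with a rule based on $A$ with probability tending to one under $\theta$ and some fixed $h$.*

The last statement covers every two-stage rule whose first stage selects $S$ consistently. In particular, it covers the TSLPD rule whenever that rule retains exactly $S$ with probability tending to one.

## 3. Two-stage procedures

We first identify when screening is harmless.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal E_S=\mathcal E_{\rm all}$ if and only if $\gamma_{ij}=0$ for all $i\in S$ and $j\notin S$.*

For example, perfect screening is strictly inefficient in the autoregressive Model 2 of Jiang & Leng (2016). To bound the loss in general, we need two estimates of (3).

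**Proposition 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Let $J\subseteq S\subseteq A$, and let $\omega\ge1$ bound the eigenvalues of the $J\times J$ block of $\Gamma_A^{-1}$. Then*
$$K_A\ge c\Big\{s+\sum_{i\in J}\beta_i^2\log\big(1+T_i/\sqrt\omega\big)\Big\}.$$

*(b) For every integer $Q\ge1$,*
$$K_S\le C\Big\{sQ^2+\sum_{i\in S}\beta_i^2\log(1+T_i/Q)\Big\}.$$

With $\omega=\lambda$ and $Q\le\sqrt\lambda$, the two terms in (b) exceed those in (a) by factors of at most $Q^2$ and $\sqrt\lambda/Q$. Balancing these factors produces the cube root.

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\mathcal E_S\le C\lambda^{1/3}\,\mathcal E_{\rm all},$$
*where $C$ depends only on $B$ and $U$, and not on $p$ or $s$.*

## 4. An extremal example

The exponent in Theorem 3 cannot be lowered. Nor can the loss be avoided by retaining a few more variables than necessary.

MODEL 1. Let $p\ge6$, $\lambda\ge48$ and $\Delta\in[B,U]$. Put $k=(\lambda/6)^{1/3}$ and $\tau=k^{-3/2}$. Within each class, $W_1$ and $W_2$ have correlation $1-2/k$, and $\mu_1=-\mu_2=\Delta/\sqrt k$. The variables $W_5,\dots,W_p,\varepsilon_1,\varepsilon_2$ are independent standard normals, independent of $(W_1,W_2,L)$. Split $\{5,\dots,p\}$ into sets $J_1,J_2$ whose sizes differ by at most one, and let
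$$W_{2+i}=\frac{W_i+|J_i|^{-1/2}\sum_{j\in J_i}W_j+\tau\varepsilon_i}{\sqrt{2+\tau^2}},\qquad i=1,2. \tag{6}$$

**Theorem 4.** *Model 1, with balanced samples, satisfies Assumptions 1 and 2 with $S=\{1,2\}$. In this model $\mathcal E_{\rm all}\le C$, whereas*
$$\mathcal E_A\ge c\lambda^{1/3}\qquad\text{for every }A\text{ with }|A|\le(1-2\lambda^{-1/3})p .$$
*This includes $A=S$. Hence, for all $p\ge6$ and $\lambda\ge48$,*
$$c\lambda^{1/3}\le\sup_\theta\frac{\mathcal E_S}{\mathcal E_{\rm all}}\le C\lambda^{1/3},$$
*where the supremum is over all parameters in dimension $p$ that satisfy Assumptions 1 and 2.*

All but four of the variables in Model 1 are pure noise, independent of the label and of the relevant variables. They help because the nearly exact linear relation (6) holds only on the correct scales, and so it nearly determines $h_1$ and $h_2$ up to affine maps.

For comparison, Fisher's rule applied to Gaussian data on $S$ has the constant $c_\Delta\{\Delta^2+(s-1)(\Delta^2+4)\}$ (Okamoto, 1963; Efron, 1975). In Model 1 the irrelevant variables therefore bring the excess risk back to within a constant factor of the Gaussian oracle.

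## 5. Discussion

In the transnormal model, a variable can be irrelevant to the Bayes rule and still be needed to learn that rule efficiently. Under our assumptions, the worst-case cost of discarding such variables is of order $\lambda^{1/3}$.

Our constants do not depend on $p$ or $s$, but the limit $n\to\infty$ is taken first. We make no claim about how large $n$ must be before the gain appears. We also do not contradict the finding of Jiang & Leng (2016) that screening can improve their one-stage rule, since our comparison is with the best rule. It would be interesting to obtain a finite-sample version, and to treat unbounded $\Delta$ and selected sets that remain random in the limit.

## Appendix. Proofs

Let $m_i(x)=\phi(x)e^{-\mu_i^2/8}\cosh(\mu_ix/2)$ be the density of $W_i$, and let $\|\cdot\|$ be the norm of $L^2(m_i)$. Since $|\mu_i|\le U$,
$$\phi(x-t)\le Cm_i(x)\ \text{ for }|t|\le|\mu_i|/2,\qquad |m_i'(x)|\le(|x|+U)m_i(x). \tag{7}$$
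We write $H_j$ for the orthonormal Hermite polynomials.

We may write $W=V+D\mu/\Delta^2$ with $V$ independent of $D$. Here $D\sim N(L\Delta^2/2,\Delta^2)$ given $L$, and $D\sim N(0,\Delta^2)$ under the law $N(0,\Gamma)$ for $W$. For $i\in S$, $\operatorname{Var}V_i=1-T_i^{-2}\in(0,1)$.

### A.1. Proof of Lemma 1

The difference between the two class means of $u(W_i)$ is $\int_{-\mu_i/2}^{\mu_i/2}Eu'(G_i+t)\,dt$. With (7) and the Gaussian Poincaré inequality, this gives $\operatorname{Var}u(W_i)\le C\|u'\|^2$. Approximating $u'$ in $L^2(m_i)$ then shows that polynomials are dense for the norm $\|u\|+\|u'\|$. Smooth compactly supported functions are also dense, by truncation and smoothing.

Gaussian integration by parts gives, for polynomial $g$,
$$E(g\,\delta a\mid L)=-E(a^T\nabla g\mid L),\qquad E\{(\delta a)^2\mid L\}=E\Big(a^T\Omega a+\sum_ia_i'^2\,\Big|\,L\Big). \tag{8}$$
These identities hold first for polynomial $a$, and then for all $a$ by density.

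Now $\ell_v=\delta a^\circ+g_L^TG-\frac12\{G^TMG-\operatorname{tr}(M\Gamma)\}$. Given $L$, the middle term is orthogonal to the other two. By (8), the conditional inner product of the first and last terms is $\sum_i(M\Gamma)_{ii}E(a_i'\mid L)$. This has mean zero when $v$ is normalized, which proves (4).

The right side of (4) controls $\|a_i'\|$, $M$ and $g_1+g_{-1}=-2\Omega Ea(W)$. By the Poincaré inequality it controls $\|a_i\|$, and hence also $b$. So on normalized directions $I(v)$ is equivalent to $\sum_i(\|a_i\|^2+\|a_i'\|^2)+|b|^2+\operatorname{tr}M^2$, with constants depending on $\theta$. This gives the Hilbert space property.

The one-dimensional case of (8) gives $\{EG_i^2u(W_i)^2\}^{1/2}\le\|u\|+2\|u'\|$. Bounding $u^2m_i$ by $\int|(u^2m_i)'|$ and using (7), we obtain
$$u(x)^2\le Ce^{x^2/2}\,\|u\|\,(\|u\|+\|u'\|). \tag{9}$$
Put $(\mathcal Fv)_i(x)=\beta_ia_i(x)+b_ix$, so that $f_v(w)=\sum_{i\in S}(\mathcal Fv)_i(w_i)$. By (9),
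$$\sup_{I(v)\le1}(\mathcal Fv)_i(x)^2\le C_\theta e^{x^2/2}. \tag{10}$$
Since $Ee^{V_i^2/2}=T_i<\infty$ for $i\in S$, we get $K<\infty$. ∎

By Parseval's identity, $\kappa(w)=\sum_jf_{v_j}(w)^2$ for every $I$-orthonormal basis $(v_j)$.

### A.2. Proof of Theorem 1: the lower bound

Any perturbation of the model on $A$ extends to the full model, by keeping the latent regression of the other variables on $A$ fixed and rescaling. It is therefore enough to treat $A=\{1,\dots,p\}$.

Fix $h$. Choose orthonormal directions $v_1,\dots,v_m$ whose first components are smooth and compactly supported. For $t\in\mathbb R^m$, consider the perturbation $n^{-1/2}\sum_jt_jv_j$, and put $f_t=\sum_jt_jf_{v_j}$. For bounded $t$ and large $n$, these models lie in the neighbourhood used in (1).

They form a smooth parametric family, whose scores have mean zero in each class. By local asymptotic normality (van der Vaart, 1998, Chapter 7), the likelihood ratio to $t=0$ satisfies
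$$\mathcal L_n(t)=\exp\{t^T\xi_n-|t|^2/2+o_P(1)\},\qquad \xi_n\Rightarrow\xi\sim N(0,I_m).$$

The excess risk is half the integral of the absolute difference of the class densities over the set where the rule disagrees with the Bayes rule. Fix $\rho$, and consider the points $w=V+y\mu/(\Delta^2\sqrt n)$ with $|V|,|y|,|t|\le\rho$. Uniformly on this set:

- both class densities equal $\{1+o(1)\}e^{-\Delta^2/8}$ times the $N(0,\Gamma)$ density;
- the log odds equal $\{y+f_t(V)+o(1)\}/\sqrt n$.

Let $\psi_n(V,y)$ be the probability that the rule assigns this point to class Y. Then, uniformly over rules,
$$n(R_n-R)\ge2c_\Delta E_V\Big[1_{\{|V|\le\rho\}}\int_{-\rho}^\rho\big\{(y+f_t(V))_+(1-\psi_n)+(y+f_t(V))_-\psi_n\big\}dy\Big]-o(1).$$
The right side is bounded, so the truncation in (1) does not affect it when $\Lambda$ is large.

Integrate over $|t|\le\rho$ against the prior $\pi=N(0,\sigma^2I_m)$. Replace $\mathcal L_n(t)$ by the smaller quantity $\min\{\mathcal L_n(t),\rho\}$, and minimize pointwise over $\psi_n$. Bounded convergence gives
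$$\mathcal E(\psi)\ge2c_\Delta E_VE_\xi\Big[1_{\{|V|\le\rho\}}\int_{-\rho}^\rho\min_\pm\int_{|t|\le\rho}(y+f_t(V))_\pm\min\{e^{t^T\xi-|t|^2/2},\rho\}\,\pi(dt)\,dy\Big].$$

Let $\rho\to\infty$, using monotone convergence. The limit is an integrated Bayes risk in the experiment $\xi\sim N(t,I_m)$. The Bayes action is the sign of $y+\hat f$, where $\hat f$ is the posterior mean of $f_t(V)$. Its loss integrated over $y$ is $\{f_t(V)-\hat f\}^2/2$. Hence
$$\mathcal E(\psi)\ge c_\Delta\frac{\sigma^2}{1+\sigma^2}\sum_{j\le m}Ef_{v_j}(V)^2 .$$
Letting $\sigma\to\infty$, and then $m\to\infty$ along an orthonormal basis, gives $\mathcal E(\psi)\ge c_\Delta K$.

The alternatives used here, and their extensions from $A$ to the full model, are contiguous to $t=0$. Changing the rule on an event of vanishing probability therefore leaves the bound intact. ∎

### A.3. Proof of Theorem 1: the upper bound

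Again take $A=\{1,\dots,p\}$. In this subsection constants may depend on $\theta$, but not on $d$. The symbols $O_P$ and $o_P$ refer to fixed $d$ and $\eta$. Write $\|u\|_\gamma^2=\int u(x)^2e^{-\gamma x^2}dx$.

**Lemma 2.** *Let $\hat F$ be the empirical distribution function of $N$ independent standard normals. Put $\tilde F=(1+N\hat F)/(N+2)$, $\chi(x)=\Phi^{-1}(\tilde F(x))-x$ and $\zeta=(\hat F-\Phi)/\phi$. Then:*

*(a) $E\|\chi\|_{1/3}^2=O(N^{-3/5})$.*

*(b) For every $\gamma>1/2$, $\|\chi\|_\gamma=O_P(N^{-1/2})$ and $\|\chi-\zeta\|_\gamma=o_P(N^{-1/2})$.*

*(c) For every $C_1$ there is a $C_2$ such that, with probability tending to one, $|\chi(x)|\le C_2$ for all $|x|\le\sqrt{2\log N}+C_1$.*

*Proof.* Let $u=\Phi(x)$ and $\tilde u=\tilde F(x)$. We have $(\log z)^2\le z+z^{-1}-2$ and $E\{1+\mathrm{Bin}(N,u)\}^{-1}\le\{(N+1)u\}^{-1}$. These give $E\log^2(\tilde u/u)\le2/(Nu)$, and the same holds with $1-u$ and $1-\tilde u$. Since $\Phi(1-\Phi)\le C\phi$, the function $\Phi^{-1}(u)$ is Lipschitz in $\log\{u/(1-u)\}$. Therefore
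$$E\chi(x)^2\le C(1+|x|)e^{x^2/2}/N. \tag{11}$$
The same bound holds for $E\zeta(x)^2$.

For (a), use (11) when $x^2\le2\log N$ and $|\chi(x)|\le C|x|$ otherwise. Each part contributes $O(N^{-2/3}\log N)$.

For (b), Taylor's formula gives $\chi-\zeta=O_P(1/N)$ uniformly on compact sets, and (11) controls the tails.

For (c), apply (11) and a union bound at the integers $|j|\le\sqrt{2\log N}-1$. With probability tending to one, $|\chi(j)|\le1$ at all of them. The claim follows because $\Phi^{-1}\circ\tilde F$ is monotone and bounded in absolute value by $\sqrt{2\log(N+2)}$. ∎

The rule depends only on ranks, so we may take $Z=W$. It suffices to bound the truncated risk along an arbitrary sequence of admissible parameters $\theta_n\to\theta$. Population quantities below are evaluated at $\theta_n$, and the remainder bounds are uniform near $\theta$.

Fix $\gamma\in(1/2,1)$ with $2\gamma(1-T_i^{-2})<1$ at $\theta$ for all $i\in S$. Let $\mathcal X$ be the space of triples $(a,b,M)$ with squared norm $\sum_i\|a_i\|_\gamma^2+|b|^2+\operatorname{tr}M^2$. The map $\mathcal F$ is bounded from $\mathcal X$ into the space of $s$-tuples of functions with norm $\|\cdot\|_\gamma$.

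For polynomial $v$ and $u=(a,b,M)$, (8) gives
$$I(v,u)=-E(a^T\nabla\ell_v)+E(\ell_v\ell_{(0,b,M)}). \tag{12}$$
Because $\gamma<1$, this extends continuously to $u\in\mathcal X$. So does the projection $\Pi_du=\sum_jI(v_j,u)v_j$, where $(v_j)$ is an orthonormal basis of $\mathcal V_d$.

*Step 1: the one-step update.* Let $e=(\hat w-\mathrm{id},\hat\beta-\beta,\hat\Gamma^{-1}-\Omega)$ be the pilot error. Its finite-dimensional components are $O_P(N^{-1/2})$, since they come from smooth functions of bounded U-statistics. With $\chi_i^\pm$ as in Lemma 2 for each class,
$$\hat w_i(x)-x=\sum_\pm\hat\alpha_i^\pm(x)\big\{\chi_i^\pm(x\mp\mu_i/2)\pm(\hat\mu_i-\mu_i)/2\big\}. \tag{13}$$

For $v\in\mathcal V_d$, the score $\ell_v$ is a polynomial in $W$ whose coefficients are smooth in $(\beta,\Omega)$. It has mean zero in each class at every parameter value. Expand the estimated score to first order and take its expectation given the pilot sample. By (12) and the derivative of the identity $E\ell_v=0$, the linear term is $-I(v,e)$.

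We have $|\hat w_i|\le C\sqrt{\log n}$ with probability tending to one. Also, a polynomial times a shifted standard normal density is $O(e^{-x^2/3})$. Lemma 2(a) therefore bounds the quadratic remainder by $O_P(n^{-3/5})$ times a power of $\log n$, which is $o_P(n^{-1/2})$. In the same way, the conditional mean square difference between the estimated and true scores is $o_P(1)$.

Let $\mathbb P'$ denote the average over the second part of the sample. As $\hat I$ is consistent on $\mathcal V_d$,
$$\hat v=v^*-\Pi_de+o_P(n^{-1/2}),\qquad v^*=\sum_j(\mathbb P'\ell_{v_j})v_j .$$
By Lemma 2(b), the discriminant in (5) thus equals $D+f_{v^*}(W)+\sum_{i\in S}r_i(W_i)$, where
$$\|r-\mathcal F(1-\Pi_d)e\|_\gamma=o_P(n^{-1/2}). \tag{14}$$
The coefficients of $v^*$ are uncorrelated with variance $1/(n-2N)$. Hence
$$\limsup_n\,nE\,E_Vf_{v^*}(V)^2\le K/(1-\eta). \tag{15}$$

*Step 2: the uncorrected part of the pilot error.* First work at $\theta$. By (10) and $\gamma>1/2$, the map $\mathcal F$ is Hilbert–Schmidt from the space of directions into $\|\cdot\|_\gamma$. The spaces $\mathcal V_d$ increase to a dense subspace. So the Hilbert–Schmidt norm $\epsilon_d$ of $\mathcal F(1-\Pi_d)$ tends to zero as $d\to\infty$.

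In $e$ and (13), replace $\chi_i^\pm$ by $\zeta_i^\pm$, replace $\hat\alpha_i^\pm$ by $\alpha_i^\pm(x)=1/(1+e^{\mp\mu_ix})$, and linearize the parameter errors in the U-statistics. Call the result $e^*$. By Lemma 2(b), $e-e^*=o_P(N^{-1/2})$ in $\mathcal X$.

The part of $e^*$ due to the parameter errors lies in a fixed finite-dimensional space of directions and has second moment $O(1/N)$. Each of the other $2p$ parts has the form $\alpha_i^\pm\zeta_i^\pm(\cdot\mp\mu_i/2)$. The Hermite expansion of an indicator function gives
$$\zeta_i^\pm=-\sum_{j\ge0}\bar H_{j+1}\,\frac{H_j}{\sqrt{j+1}},$$
where $\bar H_{j+1}$ is the pilot average of $H_{j+1}(G_i)$ in that class. These coefficients are uncorrelated with variance $1/N$.

The functions $H_j/\sqrt{j+1}$ are orthonormal for the squared norm $\int(u^2+u'^2)\phi$. The map $u\mapsto\alpha_i^\pm u(\cdot\mp\mu_i/2)$ is bounded from that norm into the space of directions, because
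$$\alpha_i^\pm m_i=\tfrac12\phi(\cdot\mp\mu_i/2),\qquad |(\alpha_i^\pm)'|\le U\alpha_i^\pm .$$
Composing a Hilbert–Schmidt map with a bounded map, we conclude that
$$N\,E\|\mathcal F(1-\Pi_d)e^*\|_\gamma^2\le C\epsilon_d^2 . \tag{16}$$

For fixed $d$, the operators $\mathcal F$ and $\Pi_d$ on $\mathcal X$ are continuous in the parameter. So are the functions $\alpha_i^\pm$ and, in mean square in $\mathcal X$, the independent summands of $\alpha_i^\pm\zeta_i^\pm(\cdot\mp\mu_i/2)$. Thus (16) also holds at $\theta_n$, with an additional $o(1)$.

*Step 3: the excess risk.* Let $E_0$ denote integration over $W\sim N(0,\Gamma)$. Then
$$R_n-R=e^{-\Delta^2/8}E_0\big[\sinh(|D|/2)\,1\{\text{the rule disagrees with the sign of }D\}\big].$$
Let $\mathcal B=\{\max_{i\in S}|W_i|\le\sqrt{2\log n}+U\}$. Its complement has probability $o(1/n)$ in each class and can be ignored. For $\epsilon>0$, disagreement implies that
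$$D\{D+(1+\epsilon)f_{v^*}(W)\}\le0\qquad\text{or}\qquad |D|\le s(1+\epsilon^{-1})|r_i(W_i)|\ \text{ for some }i\in S.$$

Consider the first event on $\mathcal B$. The polynomial $f_{v^*}$ has coefficients of order $O_P(n^{-1/2})$. So, with probability tending to one, the event forces $|D|\le n^{-1/3}$, and then
$$|f_{v^*}(W)-f_{v^*}(V)|\le O_P(n^{-5/6})(1+|V|)^d .$$
Up to an error of this size, $D$ lies between $0$ and $-(1+\epsilon)f_{v^*}(V)$. Integrating over $D$, this event contributes at most $(1+\epsilon)^2c_\Delta E_Vf_{v^*}(V)^2+o_P(1/n)$.

Consider the second event on $\mathcal B$. By Lemma 2(c), $|r_i(W_i)|\le C$ there with probability tending to one. This constant is free of $d$, because the polynomial corrections are uniformly $o_P(1)$ on $\mathcal B$. Hence $|D|\le C_\epsilon$. In that range the joint density of $(D,W_i)$ is at most $C_\epsilon e^{-\gamma W_i^2}$, by the choice of $\gamma$. This event therefore contributes at most $C_\epsilon\|r\|_\gamma^2$.

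Terms that are $o_P(1/n)$ do not affect the truncated expectation in (1). By (14)–(16),
$$\mathcal E(\psi^{d,\eta})\le\frac{(1+\epsilon)^2c_\Delta K}{1-\eta}+\frac{C_\epsilon\,\epsilon_d^2}{\eta}.$$
Let $d\to\infty$ and then $\epsilon\to0$. Finally, letting $\eta\to0$ gives $\mathcal E_{\rm all}\le c_\Delta K$. ∎

### A.4. Proof of Theorem 2

A direction $v$ of the full model induces a direction $v_S$ of the model on $S$, with
$$f_{v_S}=f_v,\qquad \ell_{v_S}=E(\ell_v\mid W_S,L).$$
For smooth compactly supported $a$ this follows by marginalizing the perturbed model, and the general case follows by density. Thus $I_S(v_S)\le I(v)$ and $\kappa(w)\le\kappa_S(w_S)$.

If $\Gamma$ is block diagonal with respect to $S$, every direction on $S$ extends by zeros with the same information. Then $K=K_S$.

Otherwise $\Omega_{ij}\ne0$ for some $i\in S$ and $j\notin S$. We show that $\kappa(w)<\kappa_S(w_S)$ for every $w$. This suffices, because $K<\infty$.

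Suppose that equality holds at $w$. Let $v=(a,b,M)$ represent evaluation at $w$, so that $I(v,u)=f_u(w)$ for all $u$. Then $I(v)=f_v(w)=\kappa(w)>0$, and
$$\kappa(w)^2=f_v(w)^2\le\kappa_S(w_S)I_S(v_S).$$
So $I_S(v_S)=I(v)$, which means that $\ell_v$ is a function of $(W_S,L)$ alone.

As a function of the value $x$ of $W$, the only part of $\ell_v$ that involves both $x_i$ and $x_j$ is
$$-\Omega_{ij}\{a_i(x_i)x_j+a_j(x_j)x_i\}-M_{ij}x_ix_j .$$
Its mixed second difference must vanish. Hence all difference quotients of $a_i$ are equal, and $a_i'$ is constant.

Let $u$ be a direction whose only nonzero component is a smooth compactly supported function $u_i$. By (8) and $Eu_i'=E(u_iG_i)$,
$$\beta_iu_i(w_i)=I(v,u)=E\big[u_i(W_i)\{(\Omega a)_i+a_i'G_i-\partial_i\ell_{(0,b,M)}\}\big].$$
The expression in braces is square integrable, and $\beta_i\neq0$. So evaluation at $w_i$ is bounded on $L^2(m_i)$, which is impossible. ∎

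### A.5. Proof of Proposition 1

*(a)* We work in the model on $A$. The direction $(0,b,0)$ has $I=b^T\Gamma b/4$. Hence $\kappa(w)\ge4w_S^T\Gamma_S^{-1}w_S$, and $K_A\ge4(s-1)\ge2s$.

Next take $v=(a,0,0)$ with $a_i=0$ outside $J$. By (8), $I(v)\le\sum_{i\in J}(\omega\|a_i\|^2+\|a_i'\|^2)$. Given $w$, let $a_i$ be a tent function centred at $w_i$, with height $t_i$ and half-width $(\sqrt\omega+|w_i|)^{-1}$. By (7), $m_i\le Cm_i(w_i)$ on its support, so
$$I(v)\le C\sum_{i\in J}t_i^2m_i(w_i)(\sqrt\omega+|w_i|).$$
Optimizing over the heights gives
$$K_A\ge c\sum_{i\in J}\beta_i^2\,E\frac1{m_i(V_i)(\sqrt\omega+|V_i|)} .$$

If $T_i^2\ge2$, then on $|x|\le T_i$ the density of $V_i$ is at least $e^{-1}\phi(x)$, while $m_i(x)\le\phi(x)\cosh(U/2)$. The expectation is therefore at least $c\log(1+T_i/\sqrt\omega)$. If $T_i^2<2$, it is at least $cP(|V_i|\le1)/\sqrt\omega$, which gives the same bound. Averaging the two lower bounds for $K_A$ proves (a).

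*(b)* We start with an inequality that holds in the model on any $A\supseteq S$. The difference between the scores for $L=1$ and $L=-1$ at the same point $w$ is $f_v(w)$. In either class $W=V+t\mu$, where the density of $t$ is at least $\Delta\phi(\Delta)\ge c$ on $[-1/2,1/2]$. Therefore
$$\int_{-1/2}^{1/2}Ef_v(V+t\mu)^2dt\le CI(v). \tag{17}$$
This controls $f_v$ on a slab around the Bayes boundary. We shall derive a pointwise bound on the slab and move it to the boundary by translation.

Now work in the model on $S$. Let $\nu$ be the law of $V+t\mu$ with $t$ uniform on $[-1/4,1/4]$ and independent of $V$. Its marginal densities are at most $C\phi$. Put $\tilde m_i(x)=\phi(x)e^{|\mu_ix|/4}$.

Let $x_*$ be obtained by rounding $x$ towards zero to a multiple of $1/Q$ and clipping the result to $[-Q,Q]$. Let $\mathcal P\subset L^2(\nu)$ be spanned by the affine functions and all functions of a single $w_{i*}$. Then $\dim\mathcal P\le CsQ^2$. Let $(\varphi_l)$ be an orthonormal basis of $\mathcal P$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$.

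Take an orthonormal basis $(u_{ij})_j$ of $L^2(\tilde m_i)$, and define
$$r_{ij}(w)=\beta_i\int_{w_{i*}}^{w_i}u_{ij}(y)\,dy,\qquad \tilde\kappa=\sum_l\varphi_l^2+\sum_{i,j}(r_{ij}-\Pi r_{ij})^2 .$$
By Parseval's identity, $\sum_jr_{ij}(w)^2=\beta_i^2\big|\int_{w_{i*}}^{w_i}dy/\tilde m_i(y)\big|$. For $y>0$, the set $\{x:x_*<y<x\}$ has standard normal measure at most $\phi(y)/\max(Q,y)$. Fubini's theorem and symmetry give
$$\sum_j\int r_{ij}^2\,d\nu\le C\beta_i^2\int_0^\infty\frac{e^{-|\mu_i|y/4}}{Q+y}\,dy\le C\beta_i^2\log(1+T_i/Q).$$
For the last step, split the integral at $T_i$, and use $|\mu_i|\ge B/T_i$ and $T_i/(Q+T_i)\le\log(1+T_i/Q)$. Consequently
$$\int\tilde\kappa\,d\nu\le C\Big\{sQ^2+\sum_{i\in S}\beta_i^2\log(1+T_i/Q)\Big\}. \tag{18}$$

Let $f=\beta^Ta+g$, where $g$ is affine and $a_i'=\sum_jc_{ij}u_{ij}\in L^2(\tilde m_i)$. Then $f-\sum c_{ij}r_{ij}\in\mathcal P$, with the series converging pointwise and in $L^2(\nu)$. Hence $f=\Pi f+\sum c_{ij}(r_{ij}-\Pi r_{ij})$. By the Cauchy–Schwarz inequality,
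$$f(w)^2\le\tilde\kappa(w)\Big\{\int f^2d\nu+\sum_i\int a_i'^2\,\tilde m_i\Big\}. \tag{19}$$
Since $\mathcal P$ is finite dimensional, this holds outside a $\nu$-null set that does not depend on $f$.

Let $v$ be normalized with $I(v)\le1$, and let $|t|\le1/4$. The translate $f(w)=f_v(w-t\mu)$ has the form required in (19). The first term in braces is at most $C$ by (17). The second is at most $C$ by (4), because $\tilde m_i(y+t\mu_i)\le Cm_i(y)$.

Evaluating (19) at $w=V+t\mu$ and taking the supremum over $v$ gives $\kappa_S(V)\le C\tilde\kappa(V+t\mu)$ for almost all $(V,t)$. Taking expectations and using (18) proves (b). ∎

### A.6. Proof of Theorem 3

Take $Q=\lceil\lambda^{1/6}\rceil$. Then $Q^2\le4\lambda^{1/3}$, and concavity of the logarithm gives
$$\log(1+T_i/Q)\le\log\big(1+\lambda^{1/3}T_i/\sqrt\lambda\big)\le\lambda^{1/3}\log\big(1+T_i/\sqrt\lambda\big).$$
Compare Proposition 1(b) with Proposition 1(a) for the full model, with $J=S$ and $\omega=\lambda$. This yields $K_S\le C\lambda^{1/3}K$, and Theorem 1 completes the proof. ∎

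### A.7. Proof of Theorem 4

*The assumptions.* Given $(W_1,W_2)$, the other variables are independent of $L$. So $S=\{1,2\}$, and direct calculation gives
$$\beta_1=-\beta_2=\Delta\sqrt k/2,\qquad \mu^T\beta=\Delta^2,\qquad T_1=T_2=\sqrt k,\qquad k\ge2 .$$
The largest eigenvalue of $\Gamma$ is at most the sum of those of its blocks on $\{1,\dots,4\}$ and $\{5,\dots,p\}$, and so is at most $5$.

Define $u^{(i)}$ by
$$u^{(i)T}w=\sqrt{2+\tau^2}\,w_{2+i}-w_i-|J_i|^{-1/2}\sum_{j\in J_i}w_j .$$
The two vectors $u^{(1)},u^{(2)}$ have disjoint supports and squared length at most $5$. Thus
$$w^T\Omega w=w_S^T\Gamma_S^{-1}w_S+\sum_{j\ge5}w_j^2+\tau^{-2}\sum_{i=1}^2(u^{(i)T}w)^2\le(k/2+5k^3)|w|^2\le\lambda|w|^2 .$$

*The lower bound.* We may assume $A\supseteq S$, since otherwise $\mathcal E_A=\infty$. The set $A$ omits at least $2p\lambda^{-1/3}\ge p/k$ variables. So for some $i\in\{1,2\}$, it omits either variable $2+i$ or at least $p/(2k)\ge|J_i|/k$ members of $J_i$.

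In the first case, $(\Gamma_A^{-1})_{ii}=(\Gamma_S^{-1})_{ii}\le k/2$. In the second case, the unobserved part of the numerator of (6) has variance at least $1/k$, so $(\Gamma_A^{-1})_{ii}\le k/2+k$. Proposition 1(a), with $J=\{i\}$ and $\omega=3k/2$, gives
$$K_A\ge c\beta_i^2\log\big(1+\sqrt{2/3}\big)\ge ck .$$

*The upper bound.* Let $v$ be a normalized direction of the full model with $I(v)\le1$. Fix $i\in\{1,2\}$ and write $u=u^{(i)}$. Since $u^T\Gamma u=\tau^2$, the Cauchy–Schwarz inequality and (4) give $E(u^Ta^\circ)^2\le\tau^2$.

Within a class, expand $a_j(W_j)=\sum_lc_{jl}H_l(G_j)$. Then
$$E\{(u^Ta^\circ)^2\mid L\}=\sum_{l\ge1}\sum_{j,j'}u_jc_{jl}\,\gamma_{jj'}^l\,u_{j'}c_{j'l},$$
and the term for each $l$ is nonnegative. On the support of $u$, the matrix $(\gamma_{jj'}^l)$ differs from the identity only in row and column $2+i$. For $l\ge2$, the off-diagonal part of that row has squared length
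$$(2+\tau^2)^{-l}\big(1+|J_i|^{1-l}\big)\le1/2 .$$
The smallest eigenvalue of the matrix is therefore at least $1-2^{-1/2}>1/4$.

Let $q_L$ be the affine function that best approximates $a_i$ in mean square in class $L$. Its mean square error is $\sum_{l\ge2}c_{il}^2$. As $u_i=-1$, we obtain
$$E\{a_i(W_i)-q_L(W_i)\}^2\le4\tau^2 .$$
It follows that
$$\int(q_1-q_{-1})^2\min_\pm\phi(x\pm\mu_i/2)\,dx\le C\tau^2,$$
so both coefficients of $q_1-q_{-1}$ are at most $C\tau$ in absolute value. The slopes of $q_1$ and $q_{-1}$ are $E(a_i'\mid L=\pm1)$, and they sum to zero because $v$ is normalized. Hence each slope is at most $C\tau$ in absolute value.

Thus $\tilde a_i=a_i-q_1(0)$ satisfies $\|\tilde a_i\|\le C\tau$, and $\|\tilde a_i'\|\le1$ by (4). Inequality (9) gives $\tilde a_i(x)^2\le C\tau e^{x^2/2}$. Consequently
$$E\sup_v\beta_i^2\tilde a_i(V_i)^2\le Ck\tau T_i=Ck^{3/2}\tau=C .$$

It remains to bound $g=f_v-\beta_1\tilde a_1-\beta_2\tilde a_2$, which is an affine function of $(w_1,w_2)$. Let $\nu$ be as in Section A.5. By (17), $\int f_v^2d\nu\le C$. Also $\int\beta_i^2\tilde a_i^2d\nu\le Ck\tau^2\le C$. Hence, by Jensen's inequality,
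$$Eg(V)^2\le\int g^2d\nu\le C .$$
The random variables $g(V)$ lie in a fixed space of dimension at most three. Expanding them in an orthonormal basis of that space gives $E\sup_vg(V)^2\le C$.

Therefore $K\le C$. Theorem 1 now gives $\mathcal E_{\rm all}\le C$ and $\mathcal E_A\ge c\lambda^{1/3}$, and Theorem 3 gives the matching upper bound on the ratio. ∎

## References

Cai, T. T. & Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**, 1537–68.

Caruana, R. & de Sa, V. R. (2003). Benefitting from the variables that variable selection discards. *J. Mach. Learn. Res.* **3**, 1245–64.

Chen, X., Fan, Y. & Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. *J. Am. Statist. Assoc.* **101**, 1228–40.

Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *J. Am. Statist. Assoc.* **70**, 892–98.

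Han, F., Zhao, T. & Liu, H. (2013). CODA: High dimensional copula discriminant analysis. *J. Mach. Learn. Res.* **14**, 629–71.

Jiang, B. & Leng, C. (2016). High dimensional discrimination analysis via a semiparametric model. *Stat. Probab. Lett.* doi:10.1016/j.spl.2015.11.012.

Klaassen, C. A. J. & Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* **3**, 55–77.

Lin, Y. & Jeon, Y. (2003). Discriminant analysis through a semiparametric model. *Biometrika* **90**, 379–92.

Mai, Q. & Zou, H. (2015). Sparse semiparametric discriminant analysis. *J. Multivariate Anal.* **135**, 175–88.

Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. *Ann. Math. Statist.* **34**, 1286–301.

Segers, J., van den Akker, R. & Werker, B. J. M. (2008). Improving upon the marginal empirical distribution functions when the copula is known. CentER Discussion Paper, Tilburg University.

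Segers, J., van den Akker, R. & Werker, B. J. M. (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Ann. Statist.* **42**, 1911–40.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Zhang, L., Wang, B., Wang, L., Zhou, W. & Zou, H. (2026). A latent semiparametric mixture model for robust heterogeneity learning in high dimensions. arXiv:2611.15827.

Zhao, Y. & Wegkamp, M. (2014). Semiparametric Gaussian copula classification. arXiv:1411.2944.
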